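\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bF}{\overline{F}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\av}[1]{\langle #1\rangle_n}
\DeclareMathOperator{\ind}{ind}

\title{\bf On Sharp Lower Bounds of Convergence for the Availability Factor under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a binary-state restorable system whose working and repair times are independent and have finite means, at least one of them being heavy-tailed. We prove that, along a sequence of times tending to infinity, the error of the availability factor is at least a positive constant times the sum of the two tails. This holds for all initial states with at most one exception (up to a time shift), and the constant is sharp. The exception can occur at any prescribed state: some systems with power tails have, from that state, constant availability after a finite time. When one of the two laws has a density, we also give a necessary and sufficient condition for the rate $O(t^{-\alpha})$, $\alpha>1$, to hold from all initial states.
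\end{abstract}

\section{Introduction}

A restorable system passes alternately through working periods and repair periods, all independent. They are distributed as random variables $\xi$ and $\eta$ with distribution functions $F_1$ and $F_2$, respectively. The state of the system is a pair $X=(j,x)$, where $j=1$ means work, $j=2$ means repair, and $x$ is the time already spent in the current period. The availability factor $A_X(t)$ is the probability that the system started from $X$ works at time $t$. If $\mu=\E\xi+\E\eta$ is finite and $\xi+\eta$ is non-arithmetic, then
$$
A_X(t)\to A=\E\xi/\mu .
$$

Write $\bF_j=1-F_j$ and $T=\bF_1+\bF_2$. Veretennikov and Zverkina \cite{VZ} assumed that $F_1$ has a density and that
\begin{equation}\label{VZ}
\frac{K_1}{1+s}\leqslant \frac{F_1'(s)}{\bF_1(s)}\leqslant\Lambda,\qquad
\bF_2(s)\leqslant\frac1{(1+s)^{K_2}},\qquad K=\min(K_1,K_2)>3 .
\end{equation}
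For $1<\alpha<K-1$ they obtained the bound
$$
|A_X(t)-A|\leqslant \frac{C(\alpha,X)}{(1+t)^{\alpha}}
$$
with an explicit constant, which contains the factor $1/\bF_j(x)$. Explicit bounds for more general regenerative processes followed in \cite{Z}.

These bounds come from estimates in total variation, where the exponent has a simple limit. At time $t$ the elapsed time is at most $x+t$, whereas under the stationary law it exceeds $x+t$ with probability $\mu^{-1}\int_{x+t}^\infty T(s)\dd s$. For tails of order $t^{-\kappa}$ this probability has order $t^{1-\kappa}$.

The availability factor itself may converge faster. When both laws are heavy-tailed, long working periods and long repairs move it in opposite directions. The first-order term suggested by renewal theory is
\begin{equation}\label{B}
B(t)=\frac1\mu\int_t^\infty\big(A\bF_2(s)-(1-A)\bF_1(s)\big)\dd s .
\end{equation}
Expansions of this type are classical for sufficiently regular tails, see \cite{Gr,Fr,Do}; on/off processes with one dominating tail are treated in \cite{HRS}. But $B$ may vanish, for instance when $F_1=F_2$, and further terms may cancel as well. There is an analogous effect for the decay of correlations. Sarig \cite{Sa} and Gou\"ezel \cite{Go} derive lower bounds from a nonzero leading term, and \cite{Go} shows that the upper bound gains one power for observables of mean zero.

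Our goal is to determine how much such cancellation can give. We prove a lower bound of order $T(t)$ for every heavy-tailed system with finite means, with no assumption of regularity or smoothness. Its constant is sharp, is expressed through the same factor $1/\bF_j(x)$, and vanishes at no more than one initial state, up to a time shift. So for tails of order $t^{-\kappa}$ \emph{the exponent $\kappa-1$ can be raised by at most one, except at a single initial state}. At that state no lower bound is possible, even under (\ref{VZ}). To our knowledge, both the lower bound and the description of the exceptional state are new.

The lower bound is proved by integrating against slowly growing submultiplicative weights, an idea used for convolution tails by Rudin \cite{Ru} and by Foss and Korshunov \cite{FK}. The upper bound in Theorem 2 is a standard argument of Wiener type (cf.\ \cite{Fr,Go}); the point of that theorem is the converse. The examples are built in a convolution algebra of the kind introduced in \cite{CNW}.

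Assumptions and notations are collected in Section 2. The results are stated in Section 3 and proved in Section 4.

\section{Assumptions and notations}

\subsection{Assumptions}

Throughout, $\xi,\eta\geqslant0$ and $0<\E\xi,\E\eta<\infty$. Atoms, including an atom at zero, are allowed unless stated otherwise, and $A$ always denotes $\E\xi/\mu$. The system is called \emph{heavy-tailed} if $\xi+\eta$ has no exponential moment, that is,
\begin{equation}\label{heavy}
\int_0^\infty e^{\gamma t}\,T(t)\dd t=\infty\qquad\text{for every }\gamma>0 .
\end{equation}

A positive nonincreasing integrable function $w$ on $\mathbb R_+$ is called a \emph{rate} if
\begin{equation}\label{rate}
\lim_{t\to\infty}\frac{w(t+1)}{w(t)}=1,\qquad
\lim_{L\to\infty}\limsup_{t\to\infty}\frac1{w(t)}\int_L^{t-L}w(s)w(t-s)\dd s=0 .
\end{equation}
This is the condition defining the class $\mathcal S^*$ of \cite{Kl}. Examples are $(1+t)^{-\alpha}$ with $\alpha>1$ and $\exp(-t^\gamma)$ with $0<\gamma<1$.

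\subsection{Notations}

\noindent\textbf{1.} A \emph{state} is a pair $X=(j,x)$ with $j\in\{1,2\}$, $x\geqslant0$ and $\bF_j(x)>0$. From this state the current period lasts for a time with law $F_j^{(x)}$, whose tail is $\bF_j^{(x)}(t)=\bF_j(x+t)/\bF_j(x)$. Put
$$
D_X(t)=A_X(t)-A .
$$
We write $A_j$ and $D_j$ when the first period is of type $j$ and has law $F_j$. If $F_j(0)=0$, this is the start from $(j,0)$.

\smallskip
\noindent\textbf{2.} Define
$$
v(1,x)=\frac1{\bF_1(x)}-\frac12,\qquad v(2,x)=\frac12-\frac1{\bF_2(x)} .
$$
States $X$ and $Y$ are \emph{equivalent} if $v(X)=v(Y)$. This means that $X=(j,x)$, $Y=(j,y)$ and $F_j(x)=F_j(y)$, in which case $A_X$ and $A_Y$ differ by a deterministic time shift. If both $F_j$ are strictly increasing, distinct states are never equivalent.

\smallskip
\noindent\textbf{3.} Measures are finite signed measures on $\mathbb R_+$, and functions on $\mathbb R_+$ are extended by zero. The total mass of $\nu$ is $m(\nu)$, the unit mass at $x$ is $\delta_x$, and $\delta=\delta_0$. In a convolution a distribution function stands for its measure, while a tail or a density is an ordinary function:
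$$
F_j*g(t)=\int_{[0,t]}g(t-s)\dd F_j(s),\qquad
\bF_j*g(t)=\int_0^t g(t-s)\bF_j(s)\dd s .
$$

\noindent\textbf{4.} For a bounded function $g$ let $\ind g=\sup\{\alpha\geqslant0:\ g(t)=O(t^{-\alpha})\}$.

\section{Main results}

\textbf{Theorem 1.} {\it For every heavy-tailed system there is a real number $\theta$ such that, for all states $X$,
\begin{equation}\label{lower}
\limsup_{t\to\infty}\frac{|A_X(t)-A|}{\bF_1(t)+\bF_2(t)}\;\geqslant\;A(1-A)\,|v(X)-\theta| .
\end{equation}
In particular, $A_X(t)-A=o(T(t))$ for at most one state, up to equivalence.}

\medskip
The next theorem tells exactly which systems converge at a given rate.

\medskip\noindent
\textbf{Theorem 2.} {\it Let $F_1$ or $F_2$ have a density, let $w$ be a rate, and let $B$ be given by (\ref{B}). The following are equivalent:
\begin{itemize}
\item[(a)] $D_X=O(w)$ for every state $X$;
\item[(b)] $D_X=O(w)$ for two inequivalent states;
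\item[(c)] $T=O(w)$, and $D_X=O(w)$ for at least one state;
\item[(d)] $T=O(w)$ and $B=O(w)$.
\end{itemize}}

To show sharpness, fix numbers
$$
1<K<\kappa,\qquad 0<A<1,\qquad \Lambda>K/\min(A,1-A).
$$
Let $\mathscr C$ be the class of systems with limiting availability $A$ in which both laws have densities and, for $j=1,2$,
\begin{equation}\label{class}
\frac K{1+s}\leqslant\frac{F_j'(s)}{\bF_j(s)}\leqslant\Lambda\quad\text{a.e.},\qquad
\lim_{t\to\infty}t^\kappa\bF_j(t)\in(0,\infty).
\end{equation}
If $K>3$, these systems satisfy (\ref{VZ}) with $K_1=K_2=K$.

\medskip\noindent
\textbf{Theorem 3.} {\it
(i) For every $\theta\in\mathbb R$ there is a system in $\mathscr C$ such that
\begin{equation}\label{equal}
\lim_{t\to\infty}\frac{A_X(t)-A}{T(t)}=A(1-A)\big(v(X)-\theta\big)\qquad\text{for all states }X .
\end{equation}

(ii) For every $X_0\in\{1,2\}\times\mathbb R_+$ there is a system in $\mathscr C$ with $D_{X_0}(t)=D_{X_0}(0)e^{-\Lambda t}$ for all $t\geqslant0$, exactly as for exponential working and repair times.

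(iii) Let $g$ be continuously differentiable, with $g(t)\to0$ and $g'(t)=o(t^{-\kappa-1})$. For every $X_0\in\{1,2\}\times\mathbb R_+$ there is a system in $\mathscr C$ with $A_{X_0}(t)=A+g(t)$ for all large $t$. In particular, $A_{X_0}$ can be constant after a finite time.}

\medskip
Outside the class $\mathscr C$, an exceptional state is compatible with every heavy-tailed repair law of finite mean. Recall that $F_2$ is subexponential if $\overline{F_2*F_2}\sim2\bF_2$.

\medskip\noindent
\textbf{Theorem 4.} {\it Let $\eta$ have a finite mean and no exponential moment, and let $d$ be such that $p=\mathbf P\{0<\eta\leqslant d\}>0$. Let $F_1$ be the law of the sum of independent copies of $\eta$, up to and including the first one that falls in $(0,d]$. Then $A=1/(1+p)$ and
$$
|A_{(1,0)}(t)-A|\leqslant\frac{p^{\,t/d}}{1-p}\qquad\text{for all }t\geqslant0 .
$$
If $F_2$ is subexponential, then (\ref{equal}) holds with $\theta=1/2$.}

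\medskip
Theorems 2 and 3 give the complete list of possible exponents.

\medskip\noindent
\textbf{Corollary.} {\it Let $F_1$ or $F_2$ have a density, and let $\kappa=\ind T\in(2,\infty)$. Then one of two cases holds.
\begin{itemize}
\item[1.] For every state, $\ind D_X=\min(\kappa,\ind B)\in[\kappa-1,\kappa]$.
\item[2.] For some state $X_0$ we have $\ind D_{X_0}\in(\kappa,\infty]$, and $\ind D_X=\kappa$ for all $X$ not equivalent to $X_0$.
\end{itemize}
For any $3<K<\kappa$, every value in Case 1, and every value with every $X_0$ in Case 2, is attained by a system that satisfies (\ref{VZ}) with $K_1=K_2=K$ and some $\Lambda$.}

\section{Proofs}

\subsection{\emph{Equations for the availability factor}}

Put $j'=3-j$, $c_1=1-A$, $c_2=-A$ and $F=F_1*F_2$. Conditioning on the first period gives
\begin{equation}\label{Aeq}
A_1=\bF_1+F_1*A_2,\qquad A_2=F_2*A_1 .
\end{equation}
These equations have only one bounded solution. Indeed, the difference of two solutions is invariant under convolution with $F$, and $F^{*n}(t)\to0$ as $n\to\infty$.

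Subtracting $A$, and arguing in the same way for $X=(j,x)$, we get
\begin{equation}\label{Deq}
D_j=c_j\bF_j+F_j*D_{j'},\qquad D_X=c_j\bF_j^{(x)}+F_j^{(x)}*D_{j'} .
\end{equation}
Let $Q_X$ be the restriction of $F_j$ to $[0,x]$. Comparing the two equations in (\ref{Deq}) gives
\begin{equation}\label{local}
D_j(t)-Q_X*D_{j'}(t)=\bF_j(x)\,\delta_x*D_X(t),\qquad t\geqslant x .
\end{equation}
Only measures of bounded support occur in (\ref{local}). This will allow us to pass from two arbitrary states to $D_1$ and $D_2$.

\subsection{\emph{Elimination of the initial states}}

\textbf{Lemma 1.} {\it Let $\G$ be a linear space of bounded Borel functions on $\mathbb R_+$. Suppose that it contains all such functions of bounded support and is closed under convolution with measures of bounded support. If $X,Y$ are inequivalent and $D_X,D_Y\in\G$, then there is a measure $H$ of bounded support with $m(H)=1$ such that $H*D_1\in\G$ and $H*D_2\in\G$.}

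\begin{proof}
Write $g\equiv h$ if $g-h\in\G$. Let $X=(j,x)$. By (\ref{local}), $D_j\equiv Q_X*D_{j'}$.

If $Y=(j,y)$, then also $D_j\equiv Q_Y*D_{j'}$. Put $H_0=Q_Y-Q_X$; its mass is $F_j(y)-F_j(x)\ne0$.

If $Y=(j',y)$, then $D_{j'}\equiv Q_Y*D_j\equiv Q_Y*Q_X*D_{j'}$. Put $H_0=\delta-Q_Y*Q_X$; its mass is $1-F_{j'}(y)F_j(x)>0$.

In both cases $H_0*D_{j'}\equiv0$, and hence $H_0*D_j\equiv Q_X*H_0*D_{j'}\equiv0$. Take $H=H_0/m(H_0)$.
\end{proof}

With $\tD_j=H*D_j$, the first equation in (\ref{Deq}) becomes
\begin{equation}\label{Heq}
\tD_j-F_j*\tD_{j'}=c_j\,H*\bF_j,\qquad j=1,2 .
\end{equation}

\subsection{\emph{The lower bound: proof of Theorem 1}}

\subsubsection{Averages that do not feel convolution.}
For each integer $n>\mu$ choose $L_n$ so that
$$
W_n(t)=\exp\big(n^{-2}\min(t,L_n)\big)\qquad\text{satisfies}\qquad\int_0^\infty W_n(t)T(t)\dd t=n .
$$
This is possible because the integral is continuous in $L_n$, equals $\mu$ at $L_n=0$, and tends to infinity with $L_n$ by (\ref{heavy}). Define
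$$
\av g=\frac1n\int_0^\infty g(t)W_n(t)\dd t ,
$$
and let $\G$ be the space of bounded Borel functions with $\sup_n\av{|g|}<\infty$.

We have $\av T=1$, and $\av{|g|}\to0$ for bounded $g$ of bounded support. Consequently, if $g$ is bounded and $g=O(T)$, then $g\in\G$ and
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\av{|g|}\leqslant\limsup_{t\to\infty}|g(t)|/T(t).
\end{equation}

\noindent
\textbf{Lemma 2.} {\it Let $\nu$ be $F_1$, $F_2$, or a measure of bounded support. If $g\in\G$, then $\nu*g\in\G$ and $\av{\nu*g}=m(\nu)\av g+o(1)$ as $n\to\infty$.}

\begin{proof}
Since $W_n(u)\leqslant W_n(u+s)\leqslant W_n(u)W_n(s)$, Fubini's theorem gives
$$
\big|\av{\nu*g}-m(\nu)\av g\big|\leqslant\av{|g|}\int(W_n-1)\dd|\nu| .
$$
The last integral tends to zero. This is clear if $\nu$ has bounded support, and for $\nu=F_j$ we have
$$
\int(W_n-1)\dd F_j=\int_0^\infty W_n'\,\bF_j\dd t\leqslant\frac1{n^2}\int_0^\infty W_nT\dd t=\frac1n .
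$$
The same inequality for $|\nu|$ and $|g|$ shows that $\nu*g\in\G$.
\end{proof}

\subsubsection{Comparison of two states.}
Let $\Gamma(X)$ be the left-hand side of (\ref{lower}). We claim that
\begin{equation}\label{pair}
\Gamma(X)+\Gamma(Y)\geqslant A(1-A)\,|v(X)-v(Y)|\qquad\text{for all states }X,Y .
\end{equation}
We may assume that $\Gamma(X),\Gamma(Y)<\infty$ and that $X,Y$ are inequivalent. Then $D_X,D_Y\in\G$, and Lemma 1 gives $\tD_1,\tD_2\in\G$. Apply Lemma 2 to the two equations (\ref{Heq}):
$$
\av{\tD_1-\tD_2}=(1-A)\av{\bF_1}+o(1),\qquad \av{\tD_1-\tD_2}=A\av{\bF_2}+o(1).
$$
Multiply the first relation by $A$ and the second by $1-A$, and add. As $\av T=1$, we obtain
\begin{equation}\label{gap}
\av{\tD_1-\tD_2}\to A(1-A).
\end{equation}

Now let $X=(j,x)$. The two sides of (\ref{local}) differ on $\mathbb R_+$ by a bounded function of bounded support. Convolving with $H$ and using Lemma 2, we get
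$$
\bF_j(x)\av{D_X}=\av{\tD_j}-F_j(x)\av{\tD_{j'}}+o(1).
$$
By (\ref{gap}) this yields
\begin{align*}
\av{D_X}&=\tfrac12\av{\tD_1+\tD_2}+\Big(\frac1{\bF_j(x)}-\frac12\Big)\av{\tD_j-\tD_{j'}}+o(1)\\
&=\tfrac12\av{\tD_1+\tD_2}+A(1-A)\,v(X)+o(1).
\end{align*}
The same holds for $Y$. Hence $\av{D_X-D_Y}\to A(1-A)(v(X)-v(Y))$, and (\ref{pair}) follows from (\ref{limsup}).

Finally, to each $X$ with $\Gamma(X)<\infty$ assign the compact interval with centre $v(X)$ and radius $\Gamma(X)/(A(1-A))$. By (\ref{pair}) any two of these intervals meet, so all of them have a common point $\theta$. (If there are no such states, any $\theta$ will do.) This proves (\ref{lower}). \qed

\subsection{\emph{The criterion: proof of Theorem 2}}

Let $\G_w$ be the space of Borel functions with $|g|\leqslant Cw$ on $\mathbb R_+$ for some $C$. For bounded $g$ this is the same as $g=O(w)$. By (\ref{rate}), $w(t)\leqslant Cw(t+1)$ and $w*w\leqslant Cw$.

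Call a measure $\nu$ \emph{$w$-bounded} if $|\nu|([t,t+1])\leqslant Cw(t)$. For such $\nu$, cutting $[L,t-L]$ into pieces of length between $1/2$ and $1$ gives
\begin{equation}\label{middle}
\int_{[L,t-L]}w(t-s)\,|\nu|(\mathrm ds)\leqslant C\int_L^{t-L}w(s)w(t-s)\dd s,\qquad L\geqslant0,\quad t\geqslant2L+1,
\end{equation}
with $C$ independent of $L$ and $t$. The case $L=0$ shows that convolution with $\nu$ preserves $\G_w$. Measures of bounded support, measures with a density in $\G_w$, and distributions with a tail in $\G_w$ are all $w$-bounded.

The implication (a)$\Rightarrow$(b) is trivial.

\subsubsection{Two states control the tails: (b)$\Rightarrow$(c).}
Apply Lemma 1 with $\G=\G_w$, and let $H$ be supported in $[0,d]$. Fix $j$ and put $M(t)=\sup_{s\leqslant t}\bF_j(s)/w(s)<\infty$. We integrate (\ref{Heq}) over $[t,t+R]$, where $t\geqslant d$ and $R>0$. The constants below do not depend on $t$ or $R$.

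Shifting the interval to the left by at most $d$ changes $\int_t^{t+R}\bF_j$ by at most $d\,\bF_j(t-d)$. Since $m(H)=1$, it follows that
$$
\int_t^{t+R}H*\bF_j\dd s\geqslant R\,\bF_j(t+R)-CM(t)w(t).
$$
On the other hand, $\int_t^{t+R}|\tD_j|\dd s\leqslant CRw(t)$, and
\begin{align*}
\int_t^{t+R}F_j*|\tD_{j'}|\dd s&=\int_0^{t+R}|\tD_{j'}(s)|\,F_j\big([t-s,t-s+R]\big)\dd s\\
&\leqslant C\int_0^tw(s)\bF_j(t-s)\dd s+CRw(t)\leqslant C\big(M(t)+R\big)w(t).
\end{align*}
As $c_j\neq0$, these estimates give $\bF_j(t+R)\leqslant C_0(1+M(t)/R)\,w(t)$.

Take $R=4C_0$. For large $t$ we have $w(t)\leqslant2w(t+R)$, and therefore
$$
\bF_j(t+R)/w(t+R)\leqslant2C_0+M(t)/2 .
$$
Thus $M(t)\leqslant\max\{M(t_0),\,2C_0+M(t)/2\}$ for some $t_0$ and all $t$. Hence $M$ is bounded, and $T=O(w)$.

\subsubsection{The balance of tails: (c)$\Rightarrow$(d).}
Eliminating $D_{j'}$ from (\ref{Deq}) gives
\begin{equation}\label{ren}
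D_j-F*D_j=c_j\bF_j+c_{j'}F_j*\bF_{j'} .
\end{equation}
For any distribution $G$ and bounded $g$ we have $\int_0^t(g-G*g)\dd s=\overline G*g(t)$. Moreover, $B(0)=0$ and $\mu B'=c_1\bF_1+c_2\bF_2$. So integration of (\ref{ren}) over $[0,t]$ yields
\begin{equation}\label{int}
\bF*D_j=\mu B-c_{j'}\bF_1*\bF_2 .
\end{equation}
If $T\in\G_w$, then $\bF=\bF_1+F_1*\bF_2$, the function $\bF_1*\bF_2$, and the right-hand side of (\ref{ren}) all belong to $\G_w$.

Suppose now that (c) holds with $X=(j,x)$, and let $G=F_j^{(x)}$. By (\ref{Deq}), $G*D_{j'}\in\G_w$. Convolving (\ref{int}), written for $j'$, with $G$, we find that $G*B\in\G_w$. Also $B-G*B=\overline G*B'\in\G_w$. Hence $B\in\G_w$.

\subsubsection{The upper bound: (d)$\Rightarrow$(a).}
We use the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}: \emph{if $a\in L^1(\mathbb R_+)$ and its Laplace transform satisfies $1+\widehat a(z)\ne0$ for $\operatorname{Re}z\geqslant0$, then $(\delta+k)*(\delta+a)=\delta$ for some $k\in L^1(\mathbb R_+)$.}

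The law $F$ has a density $f$. Put $a=\bF-f$. By (d), $a$ is $w$-bounded, and the sum of (\ref{ren}) and (\ref{int}) shows that $(\delta+a)*D_j\in\G_w$. The function
$$
1+\widehat a(z)=(1+z)\big(1-\widehat f(z)\big)/z
$$
equals $\mu$ at $z=0$. It does not vanish elsewhere in the closed right half-plane, because $|\widehat f(z)|<1$ there. So $k$ exists.

Let $k_0=k\mathbf 1_{[0,N]}$, with $N$ so large that $b=(k-k_0)*(\delta+a)$ satisfies $\int|b|\leqslant1/4$. Then $(\delta+k_0)*(\delta+a)=\delta-b$. Therefore $b=-k_0-a-k_0*a$ is $w$-bounded, and $D_j-b*D_j\in\G_w$.

Now put $M(t)=\sup_{s\leqslant t}|D_j(s)|/w(s)$. By (\ref{middle}) and $|D_j|\leqslant1$, for $t\geqslant 2L+1$ we have
$$
|b*D_j(t)|\leqslant\frac14M(t)w(t-L)+CM(t)\int_L^{t-L}w(s)w(t-s)\dd s+\int_{t-L}^t|b(s)|\dd s .
$$
By (\ref{rate}) we can fix $L$ so that the first two terms sum to at most $\frac34M(t)w(t)$ for large $t$. The third term is $O(w(t))$. Thus $|D_j(t)|/w(t)\leqslant C+\frac34M(t)$ for large $t$, and $M$ is bounded as before. So $D_1,D_2\in\G_w$, and (\ref{Deq}) gives $D_X\in\G_w$ for every $X$. \qed

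\subsection{\emph{Construction of the systems: proof of Theorem 3}}

We shall prescribe two availability functions and solve for the two laws. Interchanging work and repair replaces $A$ by $1-A$ and changes the sign of $D$, so we may assume that $X_0=(1,x)$. In part (i) we take $x=0$. Put
$$
\lambda_1=(1-A)\Lambda,\qquad\lambda_2=A\Lambda,\qquad r=e^{-\lambda_1x},
$$
so that $K<\lambda_j<\Lambda$.

\subsubsection{A convolution algebra.}
Let $\mathscr A_0$ be the Banach space of functions $u$ on $\mathbb R_+$, identified a.e., for which the norm $\|u\|=\operatorname*{ess\,sup}_t(1+t)^{\kappa+1}|u(t)|$ is finite and the essential limit
$$
\ell(u)=\lim_{t\to\infty}(1+t)^{\kappa+1}u(t)
$$
exists. Splitting the convolution integral at $t/2$ and using dominated convergence, we obtain
\begin{equation}\label{leib}
\|u*\tilde u\|\leqslant C\|u\|\,\|\tilde u\|,\qquad \ell(u*\tilde u)=\ell(u)m(\tilde u)+m(u)\ell(\tilde u).
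\end{equation}
Adjoin the unit $\delta$, with $\ell(\delta)=0$. After a rescaling of the norm this gives a commutative Banach algebra, in which the product rule for $\ell$ still holds. Its invertible elements form an open set, and inversion is smooth there.

For $q,h\in\mathscr A_0$ define, whenever the inverses exist,
\begin{equation}\label{build}
\begin{aligned}
\phi&=q*(\delta-h)^{-1},&\qquad f_1&=\lambda_1e^{-\lambda_1t}\,\mathbf 1_{[0,x]}+r\,\delta_x*\phi,\\
J&=\delta-f_1*(\delta-h),&\qquad f_2&=h*J^{-1}.
\end{aligned}
\end{equation}
Consider first $q_0=\lambda_1e^{-\Lambda t}$ and $h_0=\lambda_2e^{-\Lambda t}$. Laplace transforms show that
$$
(\delta-h_0)^{-1}=\delta+\lambda_2e^{-\lambda_1t},\qquad(\delta-q_0)^{-1}=\delta+\lambda_1e^{-\lambda_2t},
$$
and that (\ref{build}) gives $J=\delta-q_0$ and $f_j=\lambda_je^{-\lambda_jt}$. Shifts are bounded operators on $\mathscr A_0$ and preserve $\ell$. Hence (\ref{build}) defines a smooth map $(q,h)\mapsto(f_1,f_2)\in\mathscr A_0^2$ near $(q_0,h_0)$.

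\subsubsection{A heavy-tailed perturbation.}
Let $\psi=(1+t)^{-\kappa-1}-\kappa^{-1}\mathbf 1_{[0,1]}$, so that $m(\psi)=0$ and $\ell(\psi)=1$. Given $\theta$, put $\sigma=r(\theta+1/2)$. For small $\varepsilon>0$ take
\begin{equation}\label{pert}
q=q_0+\varepsilon(1-\sigma)\psi+\zeta,\qquad h=h_0+\varepsilon\sigma\psi ,
\end{equation}
where $\zeta\in\mathscr A_0$ is any function with $m(\zeta)=\ell(\zeta)=0$ and $\|\zeta\|\leqslant\varepsilon^2$.

Since $m(q)=1-A$ and $m(h)=A$, we get $m(\phi)=m(f_1)=m(f_2)=1$ and $m(J)=A$. Apply (\ref{leib}) in turn to $\phi*(\delta-h)=q$, to the definition of $J$, and to $f_2*J=h$. This gives
\begin{equation}\label{ells}
\ell(f_1)=\frac{\varepsilon r}{1-A},\qquad\ell(J)=\varepsilon(\sigma-r),\qquad\ell(f_2)=\frac{\varepsilon r}A .
\end{equation}

We claim that for small $\varepsilon$, uniformly in $\zeta$, the $f_j$ are probability densities satisfying (\ref{class}). By smoothness,
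$$
f_j=\lambda_je^{-\lambda_jt}+\varepsilon u_j ,
$$
where $u_j$ converges in $\mathscr A_0$ to a fixed element as $\varepsilon\to0$, uniformly in $\zeta$. By (\ref{ells}), $\ell_j=\ell(u_j)$ is positive and does not depend on $\varepsilon$ or $\zeta$.

Choose $\gamma\in(0,1)$ with $\kappa(1-\gamma)/(1+\gamma)>K$. There is $t_0$, independent of $\varepsilon$ and $\zeta$, such that for small $\varepsilon$
$$
(1-\gamma)\ell_j\leqslant(1+t)^{\kappa+1}u_j(t)\leqslant(1+\gamma)\ell_j\qquad\text{for a.e. }t\geqslant t_0 .
$$
After increasing $t_0$, the ratio $u_j(t)/\int_t^\infty u_j$ therefore lies in $[K/(1+t),\Lambda]$ for a.e.\ $t\geqslant t_0$. For these $t$ we have $f_j(t)>0$, and
$$
\frac{f_j(t)}{\int_t^\infty f_j}=\frac{\lambda_je^{-\lambda_jt}+\varepsilon u_j(t)}{e^{-\lambda_jt}+\varepsilon\int_t^\infty u_j}
$$
is a convex combination of that ratio and $\lambda_j$. So it lies in the same interval. On $[0,t_0]$ the function $f_j$ is positive for small $\varepsilon$, and the last expression tends uniformly to $\lambda_j\in(K,\Lambda)$. The tail condition in (\ref{class}) follows from (\ref{ells}). This proves the claim, and we fix such an $\varepsilon$.

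\subsubsection{The availability of the constructed system.}
Let $F_j$ have density $f_j$. By (\ref{build}), $J=\delta-f_1+f_1*h$ and $h=f_2*J$. Hence the bounded functions $J([0,t])$ and $\int_0^th$ solve (\ref{Aeq}), and so they equal $A_1(t)$ and $A_2(t)$. In particular, the limiting availability is $m(h)=A$, and the system belongs to $\mathscr C$.

Let $f_j^{(y)}$ be the density of $F_j^{(y)}$. We have $1-A_{(1,y)}=F_1^{(y)}*(1-A_2)$ and $A_{(2,y)}=F_2^{(y)}*A_1$. Therefore
\begin{equation}\label{Dform}
D_{(1,y)}(t)=\int_t^\infty f_1^{(y)}*(\delta-h)\dd s,\qquad D_{(2,y)}(t)=-\int_t^\infty f_2^{(y)}*J\dd s .
\end{equation}
By (\ref{leib}) and (\ref{ells}),
\begin{align*}
\ell\big(f_1^{(y)}*(\delta-h)\big)&=\frac{\varepsilon r}{\bF_1(y)}-\varepsilon\sigma=\varepsilon r\big(v(1,y)-\theta\big),\\
-\ell\big(f_2^{(y)}*J\big)&=-\frac{\varepsilon r}{\bF_2(y)}-\varepsilon(\sigma-r)=\varepsilon r\big(v(2,y)-\theta\big).
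\end{align*}
Since $T(t)=\int_t^\infty(f_1+f_2)$ and $\ell(f_1+f_2)=\varepsilon r/(A(1-A))$, we obtain (\ref{equal}). This proves (i).

For (ii) and (iii) take $\theta=1/r-1/2$. Then $\sigma=1$ and $q=q_0+\zeta$. Since $f_1^{(x)}=\phi$, formula (\ref{Dform}) gives
$$
D_{X_0}(t)=\int_t^\infty(q_0+\zeta)\dd s .
$$
With $\zeta=0$ this equals $(1-A)e^{-\Lambda t}$, which is (ii). For (iii), let $\tau>1$ and put
$$
\zeta=-(q_0+g')\mathbf 1_{(\tau,\infty)}+\mathbf 1_{[0,1]}\int_\tau^\infty(q_0+g')\dd s .
$$
Then $m(\zeta)=\ell(\zeta)=0$, and $\|\zeta\|\leqslant\varepsilon^2$ if $\tau$ is large. For $t\geqslant\tau$ we get $D_{X_0}(t)=-\int_t^\infty g'=g(t)$. \qed

\subsection{\emph{An arbitrary repair law: proof of Theorem 4}}

Let $G$ be the restriction of $F_2$ to $(0,d]$. Its mass is $p$, and $p<1$ because $\eta$ is unbounded. Wald's identity gives $\E\xi=\E\eta/p$, so $A=1/(1+p)$. Also $F_1(0)=0$, so $D_{(1,0)}=D_1$.

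Let $\varphi_1,\varphi_2,\chi$ be the Laplace--Stieltjes transforms of $F_1,F_2,G$. Since $F_1=G*\sum_{n\geqslant0}(F_2-G)^{*n}$, we have $\varphi_1=\chi/(1-\varphi_2+\chi)$. By (\ref{Aeq}), for $z>0$,
$$
z\widehat A_1(z)=\frac{1-\varphi_1(z)}{1-\varphi_1(z)\varphi_2(z)}=\frac1{1+\chi(z)} .
$$
By right continuity, $A_1(t)=\sum_{n\geqslant0}(-1)^nG^{*n}([0,t])$ for all $t$. The measure $G^{*n}$ has mass $p^n$ and is supported in $[0,nd]$. Hence $|D_1(t)|\leqslant\sum_{n>t/d}p^n$, which gives the stated bound.

Now let $F_2$ be subexponential. We use the following standard facts \cite[Chapter 3]{FKZ}. A subexponential law $V$ satisfies $\overline V(t+1)\sim\overline V(t)$. A law whose tail is asymptotically proportional to $\overline V$ is subexponential. The sum of an independent geometric number $N$ of independent variables with law $V$ has tail asymptotic to $\E N\cdot\overline V(t)$.

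The variable $\xi$ is a bounded variable plus such a sum, with $V=(F_2-G)/(1-p)$ and $\E N=(1-p)/p$. Thus $\bF_1\sim\bF_2/p$, that is, $\bF_2\sim(1-A)T$.

Let $e^{-\gamma}=p^{1/d}$. From $\bF_2(t+1)\sim\bF_2(t)$ we get $1-F_2(t-s)\leqslant Ce^{\gamma s/2}\bF_2(t)$ for all $s,t\geqslant0$. Therefore $D_1=o(\bF_2)$ and, by dominated convergence,
$$
|F_2*D_1(t)|\leqslant C\sum_{n\geqslant0}e^{-\gamma n}F_2\big((t-n-1,t-n]\big)=o\big(\bF_2(t)\big).
$$
The same holds with $F_2^{(y)}$ in place of $F_2$. So (\ref{Deq}) gives $D_2\sim-A\bF_2$, and (\ref{Deq}) and (\ref{local}) give, respectively,
$$
\frac{D_{(2,y)}(t)}{\bF_2(t)}\to-\frac A{\bF_2(y)},\qquad
\frac{D_{(1,y)}(t)}{\bF_2(t)}\to\frac{AF_1(y)}{\bF_1(y)} .
$$
In each case the limit is $A(v(X)-1/2)$ for the state $X$ concerned. This is (\ref{equal}) with $\theta=1/2$. \qed

\subsection{\emph{Completion of the proofs: the Corollary}}

Let $\beta=\ind B$. By (\ref{B}), $\beta\geqslant\kappa-1>1$. We apply Theorem 2 with $w=(1+t)^{-\alpha}$, $\alpha>1$. By (d)$\Rightarrow$(a), $\ind D_X\geqslant\min(\kappa,\beta)$ for all $X$. If $\beta<\kappa$, then (c)$\Rightarrow$(d) shows that $\ind D_X=\beta$ for all $X$. If $\beta\geqslant\kappa$, then (b)$\Rightarrow$(c) shows that $\ind D_X>\kappa$ cannot hold for two inequivalent states. This gives the two cases.

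For $\beta\in[\kappa-1,\kappa]$ take
$$
\bF_1(t)=\frac{(1+2t)^{-\kappa}+(1+2t)^{-\beta-1}}2,\qquad
\bF_2(t)=\frac{(1+2t)^{-\kappa}+e^{-2\beta t}}2 .
$$
Every component of these mixtures has intensity between $\kappa/(1+t)$ and $2\kappa+2$, so (\ref{VZ}) holds. The two means are equal, whence $\ind B=\beta$, while $\ind T=\kappa$. This realizes Case 1 with the value $\beta$. Case 2 with a value $\rho\in(\kappa,\infty]$ is realized by Theorem 3(iii), with $g=(1+t)^{-\rho}$ if $\rho<\infty$ and $g=0$ if $\rho=\infty$. \qed

\medskip\noindent
\textbf{Remark.} Assumption (\ref{heavy}) cannot be dropped from Theorem 1: for exponential periods with parameters $\lambda_1,\lambda_2$ we have $D_{(j,x)}(t)=c_je^{-(\lambda_1+\lambda_2)t}=o(T(t))$ at every state. Theorem 2 identifies the attainable rates but, unlike \cite{VZ}, does not compute the constant in the upper bound.

\end{document}
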